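\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\im}{\mathbf{j}}

\begin{document}

\title{Topology Identification of Nonlinear Networks from Power Spectra: A $\log^2N$ Degree Threshold under Small Gain and Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when cross-power spectral densities determine the topology of a network whose nodes are unknown and nonlinear. The $N$ nodes are smooth, non-identical, discrete-time systems with fading memory, driven by independent Gaussian noises and coupled through an arbitrary directed graph. The edge weights have independent random signs and magnitudes of order $d^{-1/2}$, a scaling that allows degrees of order $d$ and nonlinear effects of order one. We assume a small-gain condition, bounded output means, and a uniformly positive definite output spectrum. We prove that, with high probability, the lag-one coefficient of the spectral factor equals the connectivity matrix off the diagonal, up to one gain per row and an entrywise error $O(\log N/d)$. If $d\ge C\log^2N$, thresholding therefore reports no false edge and finds all incoming edges of every node whose gain is bounded away from zero. No node is grounded or excited. Conversely, if $d$ lies between a constant and $c\log^2N$, no method based on the output spectra can perform this task reliably.
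\end{abstract}

\section{Introduction}

Power spectra are a standard source of information about the structure of a dynamical network, and their use is well understood for linear systems. Shahrampour and Preciado \cite{SP} reconstruct a directed network of known, identical LTI nodes, driven by noise of unknown spectrum, by grounding one node at a time as in \cite{NM}. Passive reconstruction results for linear networks have been obtained from Wiener filters \cite{MS,Tal} and from spectral factorization \cite{HYG}. The biological and physical networks that motivate this work, however, are not linear. Methods designed for nonlinear networks typically use nonlinear statistics, based on kernels \cite{MPS} or adapted to a particular class of dynamics \cite{SMS}. This leaves open whether the spectra of a nonlinear network determine its graph, and whether a linear method such as Granger's \cite{Gr} finds it.

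Two lines of work suggest a positive answer for nodes with many inputs. First, linear regression recovers the weights in front of a static nonlinearity, up to scale, when the regressors are Gaussian \cite{Bus,Bri}. Hall and Li \cite{HL} showed that the underlying linearity property holds approximately for most directions in high dimension. Second, mean-field calculations give linear inference formulas for dense asymmetric Ising dynamics \cite{MeS}. Closest to our work, Shen and Hu \cite{SH} proposed that a nonlinear recurrent network with i.i.d.\ couplings has approximately the spectrum of a linear one. Clark \cite{Cl} derived this with a two-site cavity calculation, which gives root-mean-square errors under an assumption on the exchange of limits. Exact reconstruction needs more: the spectrum must be factorized, the error must be controlled for every pair of nodes, and the graph need not be homogeneous.

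In this paper, we determine the order of the degree at which spectra become sufficient. The graph is arbitrary, and the weights have random signs and magnitudes of order $d^{-1/2}$. The nodes are unknown smooth systems with fading memory, and need not be identical, odd, or close to linear. We assume small gain, bounded means, and a uniformly positive definite spectrum. The task is to find the parents of every node whose mean one-step gain is bounded away from zero. When all nodes have such a gain, this is the whole graph. Our results are as follows.
\begin{itemize}
\item For $d\ge C\log^2N$, one spectral factorization and a threshold solve this task exactly, with high probability (Theorem \ref{main} and Corollary \ref{boolean}).
\item For $d_0\le d\le c\log^2N$ and large $N$, every method that sees only the spectra fails with probability at least $1/4$ on some network of this kind (Theorem \ref{converse}).
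\end{itemize}
The proof compares the network with the grounded networks of \cite{SP}, but the grounding takes place only in the analysis. We take the decomposition of an output into a linear response and a residual from \cite{SH,Cl}. Lemma \ref{pair} follows the outline of the two-site calculation in \cite{Cl} and turns it into a non-asymptotic bound on arbitrary graphs.

The paper proceeds as follows. Section II describes the model and the problem. Section III contains the estimates on which the reconstruction rests. Section IV presents the main theorem, the algorithm (Section IV.A), a class of networks for which the hypotheses can be checked (Section IV.B), and the impossibility result (Section IV.C). Section V concludes.

\subsection*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\|\cdot\|,\ \|\cdot\|_\infty$}]
\item[$\E,\ \Cov$] Expectation and covariance over the noise, for fixed weights.
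\item[$\E_\sigma,\ \mathbb P_\sigma$] Expectation and probability over the edge signs.
\item[$\|\cdot\|,\ \|\cdot\|_\infty$] Euclidean ($\ell^2$) or operator norm, and maximum norm.
\item[$|U|_p$] $(\E_\sigma\|U\|^p)^{1/p}$.
\item[$\mathbf S(\omega)$] Matrix of output cross-power spectral densities (CPSDs).
\end{IEEEdescription}

\section{Preliminaries \& Problem Description}

\subsection{Graph Theory}

Consider a directed graph without self-loops on $N\ge3$ nodes. An edge from $j$ to $i$ has a magnitude $m_{ij}\in(0,\epsilon]$, and we then call $j$ a \emph{parent} of $i$. We put $m_{ij}=0$ if there is no such edge. The \emph{connectivity matrix} is
\[
G=[g_{ij}],\qquad g_{ij}=\sigma_{ij}m_{ij},
\]
where the $\sigma_{ij}$ are independent uniform signs. The graph and the magnitudes are deterministic. The signs are drawn once, and the data come from that single network.

We call $d=\epsilon^{-2}$ the \emph{degree scale}. A node with $d$ parents of magnitude $\epsilon$ has a row of norm one in $G$. Its input then has fluctuations of order one, so the node cannot be linearized around an operating point.

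\subsection{Dynamical Network Model \& Problem Statement}

For $t\in\mathbb Z$, the output of node $i$ is
\begin{equation}\label{model}
y_i(t)=F_i\big(u_i(t-1),u_i(t-2),\dots;\ \xi_i(t),\xi_i(t-1),\dots\big),\qquad u(t)=Gy(t),
\end{equation}
where the $\xi_i(t)$ are independent standard Gaussian variables. We abbreviate this as $y=F(Gy,\xi)$. The functions $F_i$ are unknown and do not depend on the signs. Since $F_i$ may filter and distort $\xi_i$, the disturbance at a node may be colored, non-Gaussian, and non-additive. A stable, strictly proper, discrete-time LTI node with a smooth saturation at its output is one example.

Define the \emph{mean impulse response} and the \emph{gain} of node $i$ by
\[
h_i(s)=\E\,\frac{\partial F_i}{\partial u_i(t-s)}\quad(s\ge1),\qquad \alpha_i=h_i(1),
\]
where the derivative is evaluated along the stationary solution of \eqref{model}.

\begin{problem}\label{prob}
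Given $\mathbf S(\omega)=\sum_t\Cov(y(t),y(0))e^{-\im\omega t}$ and a level $\alpha_*>0$, output a graph in which every node with $|\alpha_i|\ge\alpha_*$ has the correct parents.
\end{problem}

Some restriction on the response of a node is unavoidable. For instance, an even function of centered Gaussian inputs is uncorrelated with all of them.

\section{Theoretical Results}

Write $z=(z_\ell)$ for the list of arguments of $F_i$, and $|\ell|$ for the lag of the argument $z_\ell$. We impose two conditions, with constants $\lambda>1$, $K,\gamma>0$ and $\theta<1$.

\begin{description}
\item[A1.] Each $F_i$ is of class $C^3$ on the Banach space of sequences with $\lambda^{-|\ell|}z_\ell\to0$, and
\[
\sum_{\ell_1,\dots,\ell_r}\lambda^{|\ell_1|+\dots+|\ell_r|}\sup_{i,z}|\partial_{\ell_1}\cdots\partial_{\ell_r}F_i(z)|\le K,\qquad r=1,2,3.
\]
\item[A2.] The numbers $\kappa_s=\sup_{i,z}|\partial F_i/\partial u_i(t-s)|$ satisfy $\gamma\sum_{s\ge1}\lambda^s\kappa_s\le\theta$.
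\end{description}

\begin{definition}
Let $\Lambda\ge1$. A sign pattern is \emph{$\Lambda$-regular} if $\|G\|\le\gamma$, $|\E y_i(t)|\le\Lambda$ for all $i$, and $\mathbf S(\omega)\succeq\Lambda^{-1}I$ for all $\omega$.
\end{definition}

The last two conditions concern the measured outputs only. Section IV.B gives sufficient conditions for all three.

Constants $C$ depend only on $\lambda,K,\gamma,\theta$ and on any subscripts. The letter $k$ denotes a deterministic, nonnegative, exponentially decaying function of one or two integer lags, controlled by the same parameters. Both may change from line to line. A \emph{kernel} is a family of matrices $M(t,s)$ acting on sequences. It is \emph{bounded} if $\|M(t,s)\|\le k(t-s)$ for every value of the noise. Products and transposes of bounded kernels are bounded, and bounded kernels have norm at most $C$ on $\ell^2$.

We use the Gaussian Poincar\'e inequality $\Var U\le\E\|\nabla U\|^2$ and the covariance identity \cite{HP}
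\begin{equation}\label{cov}
\Cov(U,V)=\int_0^1\E\big\langle\nabla U(\xi),(\nabla V)(\xi^\tau)\big\rangle\,d\tau,\qquad \xi^\tau=\tau\xi+\sqrt{1-\tau^2}\,\xi'.
\end{equation}
Here $\xi'$ is an independent copy of $\xi$, and $U,V$ and their gradients are square integrable. A superscript $\tau$ means evaluation at $\xi^\tau$. As in second-order Poincar\'e inequalities \cite{Ch}, we will differentiate the integrand a second time.

We first study the network with an added input $f$, namely $y=F(u,\xi)$ with $u=Gy+f$. Let $z=(u,\xi)$. Let $F'=(D,D_\xi)$ be the kernel of partial derivatives of $F$ in $u$ and $\xi$, whose blocks are diagonal matrices. Put $Q=(I-GD)^{-1}$ and $\widetilde Q=(I-DG)^{-1}$.

\begin{lemma}\label{stab}
Assume (A1)--(A2) and $\|G\|\le\gamma$. For $f,\xi$ of polynomial growth there is a unique solution $y=Y(f,\xi)$ of polynomial growth. The kernels $Q,\widetilde Q$ are bounded, and so are the derivatives $Y'=(J,P)$ and $z'$ of $y$ and $z$ with respect to $(f,\xi)$. For two solutions, the second marked by a star,
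\begin{equation}\label{lip}
\|(Y'_*-Y')(t,s)\|\le\sum_{t_1}k(t-s,t-t_1)\,\|z_*(t_1)-z(t_1)\|_\infty .
\end{equation}
For $f=0$ the solution is stationary, $\E|y_i-\E y_i|^q\le C_q$, and $\|\Cov(y(t),y(0))\|\le k(t)$. In particular, $\mathbf S(\omega)\preceq CI$.
\end{lemma}

\begin{IEEEproof}
Changing $y$ by a sequence $e$ changes $F(Gy+f,\xi)(t)$ by at most $\gamma\sum_s\kappa_s\|e(t-s)\|$. By (A2), the $r$-fold convolution of $(\gamma\kappa_s)$ has $\lambda^s$-weighted sum at most $\theta^r$. Hence Picard iteration gives existence and uniqueness, and the Neumann series for $Q$ and $\widetilde Q$ converge to bounded kernels.

A change in one variable reaches $y(t)$ through finitely many steps of the recursion, so the chain rule applies. It gives $Y'=\widetilde QF'$, and in particular $J=\widetilde QD=DQ$, which is strictly causal. Subtracting the relations $Y'=F'z'$ for two solutions yields
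\[
Y'_*-Y'=\widetilde Q_*(F'_*-F')z'.
\]
The norm of a diagonal matrix is its largest entry in modulus, so (A1) gives \eqref{lip}. Finally, $y_i(t)$ is a $C$-Lipschitz function of $\xi$. Gaussian concentration bounds its central moments, and \eqref{cov} bounds the covariances.
\end{IEEEproof}

The maximum norm in \eqref{lip} is the key point. A perturbation of Euclidean size one barely changes the Jacobian of the network if it is spread over many nodes. Random signs make the perturbation caused by one node spread in this way.

\begin{definition}[Grounded network]
Let $\mathcal I=\{i\}$ or $\{i,j\}$. The network grounded at $\mathcal I$ is obtained by deleting these nodes. Its connectivity matrix is $G^0$ and its output is $y^0$. For $a\in\mathcal I$, let $r_a$ and $c_a$ be row $a$ and column $a$ of $G$, written as column vectors, with the entries in $\mathcal I$ removed. We call them the \emph{edge vectors}, and we put $x_a(t)=r_a^Ty^0(t)$.
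\end{definition}

We now fix the signs of all edges not incident to $\mathcal I$, and average only over the others. We may suppose that a regular completion exists, so that $G^0$ and the edge vectors have norm at most $\gamma$. The edge vectors are mutually independent, and the grounded network does not depend on them. Unless stated otherwise, $D,Q,\widetilde Q,J,P,z'$ refer to the grounded network at $f=0$.

Put
\[
\delta=\epsilon\sqrt{\log N},
\]
and assume $\delta\le1$ for the rest of this section. For a function $U$ of the signs and the noise, we write $U=\Oh(\delta^r)$ if, for all $q,n\ge1$ and $p=n\log N$,
\begin{equation}\label{Odef}
\Big|\,\mathbf 1_{\{\Lambda\text{-regular}\}}\,(\E\|U\|^q)^{1/q}\Big|_p\le C_{q,n}\Lambda^{c}\delta^r .
\end{equation}
Here $c$ is an absolute constant, and the bound is uniform in time indices and in the fixed signs. Such bounds multiply, by H\"older's inequality, and can be summed against $k$, by Minkowski's inequality. They are preserved by $\E$. A bound for $\mathcal I=\{i\}$ also holds for $\mathcal I=\{i,j\}$, by conditioning. Lemma \ref{stab} gives $y_a(t)=\Oh(1)$.

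\begin{lemma}\label{signs}
Fix the noise. Let $x$ be an edge vector and $p\ge\max(2,\log N)$.
\begin{enumerate}
\item[(i)] If $w$ is independent of $x$, then $|w^Tx|_p\le\epsilon\sqrt p\,|w|_p$.
\item[(ii)] If $M$ is a fixed matrix with at most $2N$ rows, then $\big|\|Mx\|_\infty\big|_p\le C\epsilon\sqrt p\,\|M\|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (i) is Khintchine's inequality, conditionally on $w$. For (ii), apply (i) to each row, sum the $p$-th powers, and use $(2N)^{1/p}\le C$.
\end{IEEEproof}

These bounds contain no regularity indicator, so they can be applied one after another. They hold for every value of the noise and of any copies of it. They therefore imply bounds of the form \eqref{Odef}, by Fubini's theorem with the exponent $\max(p,q,2)$.

We record one consequence. The gradient $\nabla x_a(t')$ is the sequence $P(t',\cdot)^Tr_a$. Let $\partial_\mu$ denote differentiation of the noise in the direction $\mu=\nabla x_a(t')$, where $\mu$ may be evaluated at another copy of the noise. By \eqref{lip} and Lemma \ref{signs}(ii),
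\begin{equation}\label{flat}
\|\partial_\mu Y'(t,s)\|\le k(t-s)\,\chi,\qquad \chi=\sum_{t_1}\|(z'\mu)(t_1)\|_\infty,\qquad |\chi|_p\le C\epsilon\sqrt p .
\end{equation}
The only edge vector on which $\partial_\mu Y'$ depends is $r_a$.

The next lemma describes the effect of reconnecting the grounded nodes. Let $\bar y$ be the output of the nodes outside $\mathcal I$ in the full network. Let $v$ be their input in the full network minus their input $u^0$ in the grounded one.

\begin{lemma}\label{expand}
For $a,b\in\mathcal I$, put $\rho_{ab}(t,s)=g_{ab}\mathbf 1_{\{t=s\}}+r_a^TJ(t,s)c_b$. Then $\rho_{ab}(t,s)=k(t-s)\Oh(\delta)$, $\|v(t)\|_\infty=\Oh(\delta)$, and
\begin{equation}\label{uexp}
u_a(t)=x_a(t)+\sum_{b\in\mathcal I}\sum_s\rho_{ab}(t,s)\,y_b(s)+\Oh(\delta^2).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The bound on $\rho_{ab}$ follows from $|g_{ab}|\le\epsilon$ and Lemma \ref{signs}(i).

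By uniqueness, $\bar y$ is the response of the grounded network to $f(t)=\sum_bc_by_b(t)$. Let $v_1=Qf$. Then $v_1(t)=\Oh(1)$, and Lemma \ref{signs}(ii) gives
\[
\|v_1(t)\|_\infty\le\sum_{b,s}\|Q(t,s)c_b\|_\infty|y_b(s)|=\Oh(\delta).
\]
Put $\Phi(v)=F(u^0+v,\xi)-F(u^0,\xi)$, and let $F''$ be the second derivative of $F$ in $u$ at $u^0$. Since $F$ acts node by node, (A1) gives
\begin{equation}\label{second}
\|F''[v,v'](t)\|\le\sum_{s,s'}k(t-s,t-s')\,\|v(s)\|_\infty\|v'(s')\|.
\end{equation}
The second-order Taylor remainder of $\Phi$ obeys the same bound. The third-order remainder obeys the analogous bound with two maximum norms.

From $v=f+G^0\Phi(v)$ and $v_1=f+G^0Dv_1$ we obtain
\[
v-v_1=G^0\big(\Phi(v)-\Phi(v_1)\big)+G^0\big(\Phi(v_1)-Dv_1\big).
\]
At time $t$, the first term has norm at most $\gamma\sum_s\kappa_s\|(v-v_1)(t-s)\|$, and the second is $\Oh(\delta)$. Iterating as in Lemma \ref{stab} gives $(v-v_1)(t)=\Oh(\delta)$ in Euclidean norm. Hence $v(t)=\Oh(1)$ and $\|v(t)\|_\infty=\Oh(\delta)$.

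Since $F''[v,v]-F''[v_1,v_1]=F''[v+v_1,v-v_1]$, Taylor's formula now gives $\Phi(v)=Dv+\frac12F''[v_1,v_1]+\Oh(\delta^2)$. Substituting $v=f+G^0\Phi(v)$ and $\Phi(v)=\bar y-y^0$, we get
\[
\bar y-y^0=Jf+\tfrac12\widetilde QF''[v_1,v_1]+\Oh(\delta^2).
\]
It remains to bound the product of the middle term with $r_a$. We have
\[
r_a^T\big(\widetilde QF''[v_1,v_1]\big)(t)=\sum_{b,b',s,s'}y_b(s)y_{b'}(s')\,r_a^Tw_{bb'ss'},
\]
where $w_{bb'ss'}=\big(\widetilde QF''[Q(\cdot,s)c_b,Q(\cdot,s')c_{b'}]\big)(t)$. This vector is independent of $r_a$. By \eqref{second} and Lemma \ref{signs}(ii), $|w_{bb'ss'}|_p\le k(t-s,t-s')\epsilon\sqrt p$. Lemma \ref{signs}(i) shows that the sum is $\Oh(\delta^2)$. Since $u_a=r_a^T\bar y+\sum_bg_{ab}y_b$, this proves \eqref{uexp}.
\end{IEEEproof}

Define the \emph{residual} of node $a$ by
\[
\eta_a(t)=y_a(t)-\sum_{s\ge1}h_a(s)u_a(t-s).
\]
For fixed signs, $y_a$ and $\eta_a$ are functions of $(u_a,\xi_a)$. Let $\hat y_a$ and $\hat\eta_a$ be the same functions evaluated at $(x_a,\xi_a)$. By Lemma \ref{expand}, the differences $u_a-x_a$, $y_a-\hat y_a$ and $\eta_a-\hat\eta_a$ are $\Oh(\delta)$ at each time.

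For a time $t_i$, let $A=\hat\eta_i(t_i)-\E\hat\eta_i(t_i)$ and $A_t=\partial A/\partial x_i(t)$. Gaussian concentration gives $A=\Oh(1)$. Moreover,
\begin{equation}\label{At}
|A_t|+\sum_{t'}\Big|\frac{\partial A_t}{\partial x_i(t')}\Big|\le k(t_i-t),\qquad \E A_t=k(t_i-t)\,\Oh(\delta).
\end{equation}
The first bound is (A1). For the second, the definition of $h_i$ says that $A_t$ would have mean zero if evaluated at $u_i$, and $u_i-x_i=\Oh(\delta)$.

Residuals need not be small. We now show that the covariance of two different residuals is nevertheless of second order in $\delta$.

\begin{lemma}\label{pair}
For $i\ne j$ and all $t_i,t_j$, we have $\Cov(\eta_i(t_i),\eta_j(t_j))=\Oh(\delta^2)$.
\end{lemma}

\begin{IEEEproof}
Take $\mathcal I=\{i,j\}$, and define $B,B_t$ from $\hat\eta_j(t_j)$ as we defined $A,A_t$. Each factor $A_t$ or $B_t$ carries its weight from \eqref{At}. These weights make the sums over time converge, and we do not display them. Call a function of $(x_i,\xi_i,x_j,\xi_j)$ \emph{tame} if its derivatives in the variables $x_a(t)$ are $\Oh(1)$ times deterministic weights with sum at most $C$. Products of at most three of $A,B,A_t,B_t,\hat y_a(s)$ are tame.

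\emph{Step 1: two covariance bounds.} By Lemma \ref{signs}(i),
\[
Z_{tt'}:=\langle\nabla x_i(t),(\nabla x_j(t'))^\tau\rangle=r_i^T\big(P(P^\tau)^T\big)(t,t')\,r_j=\Oh(\delta).
\]
The noises $\xi_i,\xi_j$ do not enter the grounded network. So if $U(x_i,\xi_i)$ and $V(x_j,\xi_j)$ are tame, the inner product in \eqref{cov} is a weighted sum of the $Z_{tt'}$, and
\begin{equation}\label{c1}
\Cov(U,V)=\Oh(\delta).
\end{equation}
Next let $\Theta$ be tame, and apply \eqref{cov} to $\Theta$ and $\rho_{ab}(t,s)$. The inner product is a weighted sum of terms $r_a^T\,\partial_\mu J(t,s)\,c_b$, with $\mu$ as in \eqref{flat}. The coefficient vector of $c_b$ is independent of $c_b$ and has norm at most $k(t-s)\chi$. Lemma \ref{signs}(i) gives
\begin{equation}\label{c2}
\Cov(\Theta,\rho_{ab}(t,s))=k(t-s)\,\Oh(\delta^2).
\end{equation}

\emph{Step 2: the main term.} By \eqref{cov},
\[
\Cov(A,B)=\int_0^1\sum_{t,t'}\Big(\E[A_tB^\tau_{t'}]\,\E Z_{tt'}+\Cov(A_tB_{t'}^\tau,Z_{tt'})\Big)d\tau .
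\]
We apply \eqref{cov} again, now to the Gaussian pair $(\xi,\xi')$. The argument for \eqref{c1}, together with \eqref{At}, gives $\E[A_tB^\tau_{t'}]=\E A_t\,\E B_{t'}+\Oh(\delta)=\Oh(\delta)$. So the first summand is $\Oh(\delta^2)$.

For the second, we must differentiate $Z_{tt'}$ along the gradient of some $x_i(t'')$ or $x_j^\tau(t'')$. Such a direction moves $\xi$ and $\xi^\tau$ by $(\mu,\tau\mu)$ or by $(\tau\mu,\mu)$, with $\mu$ as in \eqref{flat}. The derivative is thus $r_i^TMr_j$, where $|M|_p\le C\epsilon\sqrt p$ and $M$ depends on only one of $r_i,r_j$. Applying Lemma \ref{signs}(i) to the other one gives $\Oh(\delta^2)$. Hence $\Cov(A,B)=\Oh(\delta^2)$.

\emph{Step 3: the feedback terms.} By \eqref{uexp} and Taylor's formula,
\[
\eta_i(t_i)=\hat\eta_i(t_i)+R_i+\Oh(\delta^2),\qquad R_i=\sum_{t,b,s}A_t\,\rho_{ib}(t,s)\,\hat y_b(s)=\Oh(\delta),
\]
and similarly for $j$. By symmetry, it suffices to show $\E[R_iB]=\Oh(\delta^2)$. By \eqref{c2}, we may replace $\rho_{ib}(t,s)$ by its mean, which is $k(t-s)\Oh(\delta)$. It then suffices to show that $\E[A_t\hat y_b(s)B]=\Oh(\delta)$.

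For $b=i$, this expectation equals $\Cov(A_t\hat y_i(s),B)$, and \eqref{c1} applies. For $b=j$, it equals $\Cov(A_t,\hat y_j(s)B)+\E A_t\,\E[\hat y_j(s)B]$, and \eqref{c1} and \eqref{At} apply.
\end{IEEEproof}

We next whiten the residuals. The process $\eta_i$ is obtained from $y$ by a row filter whose $i$-th entry is one, because $g_{ii}=0$. For a regular pattern, its spectral density therefore satisfies $\Lambda^{-1}\le S_{\eta_i}\le C$ and $|S'_{\eta_i}|\le C$. Let
\[
\nu_i(t)=\sum_{s\ge0}\beta_i(s)\big(\eta_i(t-s)-\E\eta_i\big),\qquad\beta_i(0)=1,
\]
be its linear innovation, which is uncorrelated with $\eta_i(t')$ for $t'<t$.

Write $\log S_{\eta_i}=\sum_s\ell_se^{-\im\omega s}$. By the Kolmogorov--Szeg\H{o} formula, $s_i^2:=\Var\nu_i=e^{\ell_0}$, and the whitening filter is $\hat\beta_i=\exp(-\sum_{s\ge1}\ell_se^{-\im\omega s})$. Thus $|\hat\beta_i|^2=s_i^2/S_{\eta_i}\le C\Lambda$, and $\|\hat\beta_i'\|_{L^2}\le\sup|\hat\beta_i|\,\|S'_{\eta_i}/S_{\eta_i}\|_{L^2}$. Consequently,
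\begin{equation}\label{white}
\Lambda^{-1}\le s_i^2\le C,\qquad\sum_s(1+s)^2\beta_i(s)^2\le C\Lambda^3 .
\end{equation}
The last lemma shows that $\nu_i$ is almost uncorrelated with the past of the entire network.

\begin{lemma}\label{row}
Let $\Delta_i^2=\sum\Cov(\nu_i(0),y_l(t))^2$, summed over all $(l,t)\ne(i,0)$ with $t\le0$. Then $\Delta_i=\Oh(\delta)$.
\end{lemma}

\begin{IEEEproof}
Take $\mathcal I=\{i\}$ and let $\bar J=\E J$, a strictly causal convolution kernel. Remove from the other outputs their mean response to node $i$, by setting
\[
w=\bar y-\bar J(c_iy_i),\qquad\zeta=w-y^0 .
\]
Below, $\varphi$ ranges over finitely supported sequences of vectors with $\|\varphi\|\le1$.

\emph{Step 1: $\sup_\varphi(\Var\langle\varphi,\zeta\rangle)^{1/2}=\Oh(\delta)$.} Let $J_*,P_*$ be the derivatives of the grounded network at the input $f=c_iy_i$. Then
\[
\nabla\langle\varphi,\zeta\rangle=(P_*-P)^T\varphi+\sum_s\big\langle\varphi,(J_*-\bar J)(\cdot,s)c_i\big\rangle\nabla y_i(s).
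\]
The gradients $\nabla y_i(s)$ form a bounded kernel, by Lemma \ref{stab} for the full network. For a stationary random kernel $M$, the triangle inequality over lags gives
\[
(\E\|M^T\varphi\|^2)^{1/2}\le[M]:=\sum_t\sup_{\|e\|=1}\big(\E\|M(t,0)^Te\|^2\big)^{1/2}.
\]
By the Poincar\'e inequality, it therefore suffices to bound $[P_*-P]$, $[(J_*-J)c_i]$ and $[(J-\bar J)c_i]$. The first two are $\Oh(\delta)$, by \eqref{lip} and Lemma \ref{expand}.

For the third, apply the Poincar\'e inequality to $e^TJ(t,0)c_i$. By the symmetry of second derivatives, its gradient is the derivative of $P(t,\cdot)^Te$ with respect to $f(0)$ in the direction $c_i$. By \eqref{lip}, this has norm at most $\sum_{t_1}k(t-t_1)\|Q(t_1,0)c_i\|_\infty$. This bound does not depend on $e$ and is $k(t)\Oh(\delta)$, by Lemma \ref{signs}(ii).

\emph{Step 2: $\sup_\varphi|\Cov(\eta_i(0),\langle\varphi,y^0\rangle)|=\Oh(\delta)$.} Since $\Var\langle\varphi,y^0\rangle\le C$, we may replace $\eta_i(0)$ by $A$, taken with $t_i=0$. By \eqref{cov},
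\[
\Cov(A,\langle\varphi,y^0\rangle)=\int_0^1\sum_t\big(\E A_t\,\E Z_t+\Cov(A_t,Z_t)\big)d\tau,\qquad Z_t=r_i^T\big(P(P^\tau)^T\varphi\big)(t).
\]
As $|Z_t|\le C$, the first terms sum to $\Oh(\delta)$ by \eqref{At}. For the second terms, apply \eqref{cov} to $(\xi,\xi')$. By \eqref{flat}, the derivative of $Z_t$ along $\nabla x_i(t')$ is bounded by an $\Oh(\delta)$ quantity that does not depend on $\varphi$. The first bound in \eqref{At} completes this step.

\emph{Step 3.} By Steps 1 and 2 and duality, the sequence $\Cov(\eta_i(0),w(\cdot))$ has $\ell^2$ norm $\Oh(\delta)$. By stationarity and \eqref{white}, so does $\Cov(\nu_i(0),w(\cdot))$. With $\bar\rho=r_i^T\bar Jc_i$, the definitions give
\[
y_i=\eta_i+h_i*(r_i^Tw)+h_i*\bar\rho*y_i .
\]
Take the covariance of this identity with $\nu_i(0)$, and then the $\ell^2$ norm over $t<0$. The first term vanishes, and the second is $\Oh(\delta)$. The third is also $\Oh(\delta)$, because $\sum_s|\bar\rho(s)|=\Oh(\delta)$ and $\mathbf S\preceq CI$ implies $\|\Cov(\nu_i(0),y_i(\cdot))\|\le C$. This bounds the terms of $\Delta_i$ with $l=i$. The other terms are bounded using $\bar y=w+\bar J(c_iy_i)$, which for $t\le0$ involves $y_i$ only at negative times.
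\end{IEEEproof}

\section{Reconstruction Methodologies}

For a regular pattern, the CPSD matrix has a canonical minimum-phase factorization
\begin{equation}\label{factor}
\mathbf S(\omega)=W(\omega)\,\Sigma\,W(\omega)^*,\qquad W(\omega)=I+\Pi e^{-\im\omega}+W_2e^{-2\im\omega}+\cdots .
\end{equation}
Equivalently, $\Pi$ is the coefficient of $y(t-1)$ in the best linear predictor of $y(t)$ from its past. The main theorem states that this matrix reproduces $G$ entry by entry.

\begin{theorem}\label{main}
Assume (A1)--(A2), and let $\Lambda,n\ge1$. There are an absolute constant $c_0$ and a constant $C=C(\lambda,K,\gamma,\theta,n)$ such that the following holds for every graph with magnitudes at most $\epsilon$. Put
\[
\mathcal E=C\Lambda^{c_0}\epsilon^2\log N .
\]
\begin{enumerate}
\item[(a)] Fix $i$, and fix arbitrarily the signs of the edges not incident to $i$. The probability that the pattern is $\Lambda$-regular and $\sum_{j\ne i}(\Pi_{ij}-\alpha_ig_{ij})^2>\mathcal E$ is at most $N^{-n}$.
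\item[(b)] Fix $i\ne j$, and fix arbitrarily the signs of the edges incident to neither node. The probability that the pattern is $\Lambda$-regular and $|\Pi_{ij}-\alpha_ig_{ij}|>\mathcal E$ is at most $N^{-n}$.
\end{enumerate}
In particular, outside a fraction $N^{2-n}$ of all sign patterns, every $\Lambda$-regular pattern satisfies
\begin{equation}\label{entry}
\max_{i\ne j}|\Pi_{ij}-\alpha_ig_{ij}|\le\mathcal E .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Center all processes. Let $\mathcal H$ be the closed linear span in $L^2$ of the variables $y_l(t)$ with $t\le-1$, and let $\mathcal P$ be the projection onto $\mathcal H$. Since $\Lambda^{-1}I\preceq\mathbf S\preceq CI$, these variables form a Riesz basis. For $X\in\mathcal H$, the coefficients of $X$ have $\ell^2$ norm at most $\sqrt\Lambda\,\|X\|_{L^2}$. In turn, $\|X\|_{L^2}$ is at most $\sqrt\Lambda$ times the $\ell^2$ norm of the covariances of $X$ with the basis.

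In particular, the rows of $\Pi$ have norm at most $C\sqrt\Lambda$. Since $|\alpha_i|\gamma\le1$, the theorem is trivial for $\delta>1$. Assume $\delta\le1$.

By the definitions of $\eta_i$ and $\nu_i$,
\begin{equation}\label{decomp}
y_i(0)=\nu_i(0)+\sum_{s\ge1}h_i(s)u_i(-s)-\sum_{s\ge1}\beta_i(s)\eta_i(-s).
\end{equation}
The two sums lie in $\mathcal H$. For $j\ne i$, the variable $y_j(-1)$ appears in them only through $h_i(1)u_i(-1)$, with coefficient $\alpha_ig_{ij}$. Therefore $\Pi_{ij}-\alpha_ig_{ij}$ is the coefficient of $y_j(-1)$ in $\mathcal P\nu_i(0)$. Since
\begin{equation}\label{proj}
\|\mathcal P\nu_i(0)\|_{L^2}\le\sqrt\Lambda\,\Delta_i,
\end{equation}
the sum in (a) is at most $\Lambda^2\Delta_i^2=\Oh(\delta^2)$.

For (b), let $X_j\in\mathcal H$ be the element of the dual basis corresponding to $y_j(-1)$. Then
\[
\Pi_{ij}-\alpha_ig_{ij}=\Cov(\nu_i(0),X_j).
\]
We claim that $s_j^2X_j$ is close to $\nu_j(-1)\in\mathcal H$. By Lemma \ref{row} for node $j$, the covariances of $\nu_j(-1)$ with the basis elements other than $y_j(-1)$ have $\ell^2$ norm $\Delta_j$. By \eqref{decomp} and \eqref{proj} for node $j$, shifted by one step, its covariance with $y_j(-1)$ differs from $s_j^2$ by at most $C\sqrt\Lambda\,\Delta_j$. Hence
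\[
\|\nu_j(-1)-s_j^2X_j\|_{L^2}\le C\Lambda\Delta_j .
\]
This difference lies in $\mathcal H$, so \eqref{proj} supplies a second small factor:
\[
\big|s_j^2(\Pi_{ij}-\alpha_ig_{ij})-\Cov(\nu_i(0),\nu_j(-1))\big|\le C\Lambda^{3/2}\Delta_i\Delta_j=\Oh(\delta^2).
\]
By \eqref{white}, the Cauchy--Schwarz inequality and Lemma \ref{pair},
\[
\Cov(\nu_i(0),\nu_j(-1))^2\le C\Lambda^6\sum_{s,s'\ge0}\frac{\Cov(\eta_i(-s),\eta_j(-1-s'))^2}{(1+s)^2(1+s')^2}=\Oh(\delta^4).
\]
As $s_j^2\ge\Lambda^{-1}$, we conclude that $\Pi_{ij}-\alpha_ig_{ij}=\Oh(\delta^2)$.

By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Taking $p=n\log N$ in \eqref{Odef} proves (a) and (b). A union bound gives \eqref{entry}.
\end{IEEEproof}

\subsection{Boolean Reconstruction of Nonlinear Networks}

Theorem \ref{main} leads to Algorithm \ref{alg}, which needs no model of the nodes and no intervention.

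\begin{algorithm}[t]
\caption{Boolean reconstruction of nonlinear networks}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mathbf S(\omega)$, the level $\alpha_*$, and a lower bound $m_*$ on the nonzero magnitudes;
\STATE Compute $\Pi$ from the factorization \eqref{factor};
\FOR{all $i\ne j$}
\STATE Report an edge from $j$ to $i$ if $|\Pi_{ij}|>\alpha_*m_*/2$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{boolean}
Assume (A1)--(A2), and let all nonzero magnitudes lie in $[m_*,d^{-1/2}]$, where $m_*=b_*d^{-1/2}$. Suppose that
\[
d>\Big(\frac{2C\Lambda^{c_0}}{\alpha_*b_*}\Big)^2\log^2N,
\]
with $C,c_0$ from Theorem \ref{main}. Then, outside a fraction $N^{2-n}$ of all sign patterns, Algorithm \ref{alg} solves Problem \ref{prob} for every $\Lambda$-regular pattern, and reports no false edge.
\end{corollary}

\begin{IEEEproof}
The hypothesis says that $\mathcal E<\alpha_*m_*/2$. By \eqref{entry}, a non-edge has $|\Pi_{ij}|\le\mathcal E$. An edge into a node with $|\alpha_i|\ge\alpha_*$ has $|\Pi_{ij}|\ge\alpha_*m_*-\mathcal E$.
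\end{IEEEproof}

\begin{remark}
For fixed $\Lambda,\alpha_*,b_*$, the bound \eqref{entry} also gives the incoming weights of these nodes, up to the factor $\alpha_i$, with relative error $O(d^{-1/2}\log N)$. One factor per row is unavoidable, because it can be absorbed into the unknown function $F_i$.
\end{remark}

\subsection{Networks with Additive Noise}

Regularity can be verified from the model when the noise enters additively:
\begin{equation}\label{additive}
y_i(t)=\phi_i\big(u_i(t-1),u_i(t-2),\dots\big)+w_i(t),
\end{equation}
where $w_i$ is obtained from $\xi_i$ by an unknown causal linear filter.

\begin{lemma}\label{regular}
Let \eqref{additive} satisfy (A1)--(A2), and let $S_{w_i}(\omega)\ge s_*>0$ for all $i$ and $\omega$.
\begin{enumerate}
\item[(i)] If $\|G\|\le\gamma$, then $\mathbf S(\omega)\succeq(s_*/4)I$.
\item[(ii)] Suppose also that the $\phi_i$ are all bounded by $K$ or all odd, and that the rows and columns of $[m_{ij}]$ have norm at most $\gamma/4$. Then the pattern is $\Lambda$-regular, with $\Lambda=\max(1,K,4/s_*)$, with probability at least $1-2Ne^{-c\gamma^2/\epsilon^2}$. Here $c>0$ is absolute.
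\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In this proof, kernels refer to the full network. Gaussian integration by parts shows that the cross-spectrum of $y$ and $\xi$ is $T(\omega)L(\omega)$. Here $L$ is the diagonal matrix of noise filters and $T$ is the transfer function of $\E\widetilde Q$. Since $DG$ is a contraction on $\ell^2$, we have $\widetilde Q+\widetilde Q^T\succeq I$. Hence $T+T^*\succeq I$, and all singular values of $T$ are at least $1/2$. Thus $\mathbf S\succeq TLL^*T^*\succeq(s_*/4)I$.

In (ii), the means are at most $K$ in the bounded case and vanish by symmetry in the odd case. For the norm we use \cite[Cor.~3.12]{BvH}. It states that a symmetric $r\times r$ matrix with independent, symmetrically distributed entries, bounded by $\epsilon$ and with row variance sums at most $g^2$, has norm above $3g+t$ with probability at most $re^{-ct^2/\epsilon^2}$. Apply it to the symmetric dilation of $G$, with $g=t=\gamma/4$.
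\end{IEEEproof}

For example, let $\phi_i=\tanh(\sum_{s\ge1}a_su_i(t-s))$, where the impulse response $(a_s)$ is fixed, $a_1\ne0$, and the hypotheses of Lemma \ref{regular} hold. The argument of $\tanh$ has mean zero and bounded variance, so all gains are bounded away from zero by Chebyshev's inequality. For magnitudes as in Corollary \ref{boolean} and $d\ge C\log^2N$, Algorithm \ref{alg} then returns the entire directed graph with high probability.

\subsection{Impossibility below the Threshold}

The scale $\log^2N$ is a limit on the information in the spectra. Below it, some pairs of nodes combine their common parents so similarly that their nonlinearities imitate an edge exactly.

\begin{theorem}\label{converse}
There are absolute constants $c,d_0,N_0>0$ with the following property. For $N\ge N_0$ and every integer $d$ with $d_0\le d\le c\log^2N$, there is a finite family of $N$-node models \eqref{model} such that:
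\begin{enumerate}
\item[(i)] all edges have magnitude $d^{-1/2}$, (A1)--(A2) hold with absolute constants, and every sign pattern is $8$-regular;
\item[(ii)] every estimator based on the exact function $\mathbf S(\omega)$, deterministic or randomized, fails to solve Problem \ref{prob} with $\alpha_*=1/10$, with probability at least $1/4$, on some model of the family.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\epsilon=d^{-1/2}$ and $\psi(u)=\cos u-e^{-1/2}$. For jointly Gaussian standard variables $U,V$ with correlation $\varrho$, we have $\E\psi(U)=0$, $\E[\psi(U)V]=0$, and
\[
\E[\psi(U)\psi(V)]=\Gamma(\varrho):=e^{-1}(\cosh\varrho-1)\ge\varrho^2/6 .
\]
Let $m$ be the least integer with $m\ge8d^{3/4}$ and $m\equiv d\pmod2$. Choose $d_0$ so that $m\le d$. Put $\varrho_*=m/d$ and $b=\epsilon/\Gamma(\varrho_*)$. Since $\varrho_*^2\ge64\epsilon$, we have $b<1/10$.

\emph{Construction.} A \emph{block} consists of $d$ sources, with outputs $y_l(t)=\xi_l(t)$, and two nodes, labeled 1 and 2. Every source is a parent of both. Node 1 obeys
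\[
y_1(t)=\tfrac1{10}\psi(u_1(t-1))+\big(1-\Gamma(1)/100\big)^{1/2}\xi_1(t).
\]
In a block of type 0 there are no further edges, and
\[
y_2(t)=\tfrac1{10}u_2(t-1)+b\,\psi(u_2(t-2))+\big(1-b^2\Gamma(1)\big)^{1/2}\xi_2(t).
\]
In a block of type 1, node 1 is also a parent of node 2, and
\[
y_2(t)=\tfrac1{10}u_2(t-1)+\big(1-\epsilon^2/100\big)^{1/2}\xi_2(t).
\]
In both types, $\alpha_2=1/10$. Model 0 consists of $L=\lfloor N/(d+2)\rfloor$ disjoint blocks of type 0, padded with isolated sources. For $1\le r\le L$, model $r$ is the same except that block $r$ has type 1.

Every sign pattern has $\|G\|\le2$ and zero output means. Conditions (A1)--(A2) hold with $\lambda=3/2$, $\gamma=2$, $\theta=3/4$ and an absolute $K$. All noise variances exceed $1/2$, so Lemma \ref{regular}(i) completes the proof of (i).

\emph{The spectrum of a block.} Let $x$ be the vector of source outputs, and let $r_1,r_2$ be the weights from the sources to nodes 1 and 2. Put $\varrho=r_1^Tr_2$ and $e(t)=y_2(t)-\frac1{10}r_2^Tx(t-1)$. In both types, $y_1$ and $e$ are white, have unit variance, and are uncorrelated with $x$. Their only possibly nonzero cross-covariance is
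\[
\Xi=\Cov(e(t),y_1(t-1))=\begin{cases}b\,\Gamma(\varrho)/10&\text{in type 0},\\ g_{21}/10&\text{in type 1}.\end{cases}
\]
The spectrum of a block is therefore the same function of $(r_2,\Xi)$ in both types. Call a block of type 0 a \emph{mimic} if $|\varrho|=\varrho_*$. This is equivalent to $\Xi=\epsilon/10$, the value in a block of type 1 with $g_{21}>0$.

The variable $d\varrho$ is a sum of $d$ independent signs and is independent of $r_2$. By the standard entropy bound for binomial coefficients, a block is a mimic with probability
\[
q\ge2^{-d}\binom{d}{(d+m)/2}\ge\frac{e^{-m^2/d}}{d+1}\ge\frac{e^{-100\sqrt d}}{d+1}.
\]
With $c=200^{-2}$, we get $q\ge N^{-1/2}/(d+1)$. Hence $Lq\to\infty$ as $N\to\infty$, uniformly in $d$.

\emph{Indistinguishability.} Let $\mathsf P_0$ be the law of the list of all pairs $(r_2,\Xi)$ in model 0. Let $\mathsf P_r$ be its law in model $r$, given that the extra edge is positive. Then $\mathsf P_r$ equals $\mathsf P_0$ conditioned on block $r$ being a mimic. The average of $\mathsf P_1,\dots,\mathsf P_L$ thus has density $M/(Lq)$ with respect to $\mathsf P_0$, where $M$ is the number of mimics. Since $M$ is binomial with mean $Lq$, the total variation distance between these two laws is at most $(Lq)^{-1/2}$. This is less than $1/6$ for $N\ge N_0$.

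Consider the event that the estimator reports an edge from node 1 to node 2 in no block. If its probability under $\mathsf P_0$ is below $2/3$, the estimator fails on model 0 with probability above $1/3$. Otherwise, its probability is at least $1/2$ under some $\mathsf P_r$. The extra edge is positive with probability $1/2$, so the estimator fails on model $r$ with probability at least $1/4$.
\end{IEEEproof}

\begin{remark}
Corollary \ref{boolean} and Theorem \ref{converse} concern the same task, Problem \ref{prob}, and match up to a constant factor. In the construction, the node whose parents are in doubt has gain $1/10$, while its possible parent has gain zero. We do not know whether the threshold is lower under the promise that all gains are bounded away from zero.
\end{remark}

\section{CONCLUSIONS}

We have studied smooth nonlinear networks with fading memory, small gain, random edge signs, bounded means, and a uniformly positive definite spectrum. When the weights are of order $d^{-1/2}$ and $d\ge C\log^2N$, the output spectra determine, with high probability, the parents of every node whose gain is bounded away from zero. The graph is arbitrary, the nodes may be unknown and different from each other, and the algorithm is the one that would be used if they were linear. The order $\log^2N$ cannot be improved for this task by any use of the spectra. Our analysis is in discrete time and assumes exact spectra at all frequencies. Finite records, prescribed signs, and operation beyond the small-gain regime are not covered.

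\end{document}
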